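# Optimal Approximation of Empirical Entropy via Subsampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical entropy of a large dataset can be approximated from a random subsample. Wang and Ding gave a confidence interval for this task and left its tightness open. We determine the shortest possible interval up to a constant factor, jointly in the data size, subsample size, support size and confidence level. The result covers all sampling rates outside an arbitrarily small window just below one half, where it is sharp up to logarithmic factors. The optimal interval can be polynomially shorter than both the Wang–Ding interval and the minimax guarantee for independent samples. We deduce the number of rows needed for a prescribed accuracy, up to a universal constant, and apply it to ranking and filtering by mutual information.

## 1 INTRODUCTION

Exploring a large table involves many aggregate queries, and scanning every row for each of them is slow. A random subsample with an error guarantee is often enough. Empirical entropy is an important case, because mutual information and other feature scores are built from it.

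Suppose that a dataset $D$ has $N$ rows with at most $c$ distinct values, and that we draw $M$ rows without replacement. Wang and Ding [13, Theorem 3.1] enclose the empirical entropy $\mathcal H_D$, with probability $1-\alpha$, in an interval whose length has order

$$\sqrt{\frac{(N-M)\log(1/\alpha)}{MN}}\,\log M+\log\Big(1+\frac{(c-1)(N-M)}{M(N-1)}\Big).\tag{1}$$

For large supports, the best guarantee we know of comes from simulating independent draws and applying a minimax estimator [8, 14]. At constant confidence and for $M\gtrsim c/\log c$, its order is $\log c/\sqrt M+c/(M\log c)$.

Neither bound is optimal for a finite dataset. The table shows the case of unrestricted support, $c=N$, with $\alpha$ and the sampling rate $p=M/N$ fixed. Here $\theta=p/(2-2p)$.

| Error bound | $p<1/2$ | $1/2\le p<1$ |
|---|---|---|
| Wang and Ding [13] | constant | constant |
| Independent samples [8, 14] | $1/\log N$ | $1/\log N$ |
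| This work (upper and lower) | $N^{-\theta}(\log N)^{\theta-3/2}/\log\log N$ | $N^{-1/2}\log N$ |

Our contributions are as follows.

- We construct a new confidence interval and prove a matching lower bound for all estimators. (Sections 3.1 and 3.2)
- We determine the sample complexity. Once the target error $\varepsilon$ is below $c/N$, the large-support cost grows logarithmically in $1/\varepsilon$. For independent samples it grows linearly. (Section 3.3)
- We extend the bounds to other entropy-based aggregations and to ranking and filtering queries. (Sections 3.4 and 4)

## 2 PRELIMINARIES

This section sets up the problem and presents two tools: Laguerre functions and an integral formula for entropy.

### 2.1 Entropy and Subsampling

Let $D\in[c]^N$ with $2\le c\le N$, and let value $i$ occur $n_i$ times. Logarithms are natural. With $\phi(n)=n\log n$ and $\phi(0)=0$,

$$\mathcal H_D=\log N-\frac1N\sum_i\phi(n_i).$$

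The subsample $S$ consists of the first $M$ values in a random shuffle of $D$. A half-width $\varepsilon$ is *achievable* if some estimator $\widehat{\mathcal H}$ satisfies $P\{|\widehat{\mathcal H}-\mathcal H_D|>\varepsilon\}\le\alpha$ for every $D$. The estimator sees $S,N,c,\alpha$ and may be randomized. Let $\varepsilon^*$ be the infimum of the achievable half-widths. It is nonincreasing in $M$.

Throughout, $\alpha\le1/10$ and

$$p=\frac MN,\quad \ell=\log\frac1\alpha,\quad V=\frac{M(N-M)}N,\quad \lambda=\log\Big(e+\frac{\min\{c,M\}}\ell\Big),\quad b=p\lambda.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constant factors.

A *Bernoulli sample of rate $q$* keeps each row independently with probability $q$. Equivalently, it takes the first $Z\sim\mathrm{Bin}(N,q)$ rows of the shuffle. Its counts $m_i\sim\mathrm{Bin}(n_i,q)$ are independent.

**Lemma 2.1.** *Let $V\ge36\ell$ and $q_\pm=p\pm3\sqrt{V\ell}/N$. For $q=q_\pm$,*

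$$|q-p|\le\tfrac12\min\{p,1-p\},\qquad |q/p-1|\le2/\lambda,\qquad Nq(1-q)\le\tfrac32V.$$

*Both $P\{\mathrm{Bin}(N,q_-)>M\}$ and $P\{\mathrm{Bin}(N,q_+)<M\}$ are at most $\alpha/5$.*

*Proof.* The first and third inequalities follow from $3\sqrt{V\ell}\le V/2$. The second follows from $3\sqrt{\ell/M}\log(e+M/\ell)\le2$, valid for $M/\ell\ge36$. Bernstein's inequality bounds each tail by $\exp(-9V\ell/(3V+V/3))=\alpha^{2.7}\le\alpha/5$. ∎

### 2.2 Laguerre Functions

Let $L_n(x)=\sum_j\binom nj(-x)^j/j!$ and $\psi_n(x)=e^{-x/2}L_n(x)$ for $x\ge0$. We use the following classical facts [11, Chapters 5 and 7].

- The $\psi_n$ form an orthonormal basis of $L^2(0,\infty)$, and $|\psi_n|\le1$.
- $\mathcal L\psi_n=(n+\frac12)\psi_n$, where $\mathcal Lh=-(xh')'+xh/4$.
- $L_n'=-\sum_{j<n}L_j$. Hence $|1-L_n(x)|\le\min\{2,nx\}e^{x/2}$.
- $\sum_n\psi_n(x)(1-s)^n=s^{-1}e^{x/2-x/s}$ for $0<s\le1$.

Termwise computation from the definition gives

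$$\int_0^\infty s^{-1}e^{-x/s}L_n(x)\,dx=(1-s)^n,\qquad \mathbb E_{m\sim\mathrm{Bin}(n,q)}L_m(x/q)=L_n(x).\tag{2}$$

**Lemma 2.2.** *For $n\ge0$, $x\ge0$ and $y\ge1$,*

$$|\psi_n(x)-\psi_n(y)|\lesssim(1+|x-y|)^2\,y^{-1/2}\min\{1,(n+1)/y\}.$$

*Proof.* Write $\psi=\psi_n$, $v=n+\frac12$ and $\Gamma=(x\psi')^2+x(v-x/4)\psi^2$. The differential equation gives $\Gamma'=(v-x/2)\psi^2$. Since $\Gamma(0)=0$ and $\int\psi^2=1$, we have $\Gamma\le v$. Thus $\psi^2\le2/x$ for $x\le2v$, and $|x\psi'|\le\sqrt v$ for $x\le4v$.

For $x\ge4v$, the function $x\psi\psi'$ has derivative $x\psi'^2+(x/4-v)\psi^2\ge0$ and tends to $0$, so it is nonpositive. Hence $((x\psi')^2)'=2(x/4-v)x\psi\psi'\le0$ there. Therefore $|\psi'|\le\sqrt v/x$ for all $x>0$.

If $|x-y|\ge y/2$, the claim follows from $|\psi|\le1$. Otherwise both points lie in $[y/2,3y/2]$, where we argue as follows.

- If $n\ge y$, then $|\psi|\le2/\sqrt y$.
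- If $y/128\le n<y$, then $|\psi'|\lesssim y^{-1/2}$.
- If $n<y/128$, then $|L_n(x)|\le\sum_j(nx)^j/j!^2\le e^{2\sqrt{nx}}$ gives $|\psi|\le e^{-y/8}\lesssim y^{-3/2}$. ∎

### 2.3 An Integral Formula

Let $\mu(ds)=ds/((1-s)\log^2(1-s))$ on $(0,1)$. Then

$$\phi(n)=\int_0^1\big((1-s)^n-1+ns\big)\,\mu(ds).\tag{3}$$

Indeed, as functions of real $n$, both sides vanish at $0$ and $1$ and have second derivative $1/n$. Note that $\mu(ds)\le2\,ds/s^2$ for $s\le1/2$, and that $\mu([s,1))=1/|\log(1-s)|\le1/s$.

We will also need

$$\bar w(x):=\int_0^1s^{-1}e^{-x/s}\mu(ds)\asymp e^{-x}\Big(\frac1{x^2}+\frac1{\log(e+x)}\Big).\tag{4}$$

To see this, substitute $y=1/s-1$. Then $e^x\bar w(x)$ is the Laplace transform of the measure $dy/(y\log^2(1+1/y))$. This measure has density $\asymp y$ for $y\ge1/2$, and it gives $[0,y]$ mass $\asymp1/\log(1/y)$ for $y\le1/2$. That proves (4) for $x\le4$. For $x>4$, the range $[0,1/x]$ gives the lower bound. The range $[0,x^{-1/2}]$ contributes $O(1/\log x)$, and its complement contributes $O(e^{-\sqrt x/2})$.

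## 3 THEORETICAL BOUNDS

Put $\theta=p/(2-2p)$ and $c_*=\min\{c,N/b\}$. Define

$$\sigma=\sqrt{\frac{(N-M)\ell}{MN}}\,\log c,\qquad
\rho=\begin{cases}\log\Big(1+\dfrac c{M\lambda}\Big)&p<\frac12,\ b\le1,\\[3mm]
\dfrac{c_*}N\cdot\dfrac{(\ell/c_*)^\theta}{\sqrt b\,\log(eb)}&p<\frac12,\ b>1,\\[3mm]
0&p\ge\frac12.\end{cases}$$

These replace the two terms of (1).

**Theorem 3.1.** *For each $\gamma\in(0,\frac12)$ there is $C_0\ge36$ with the following property. If $2\le c\le N$, $\alpha\le1/10$, $V\ge C_0\ell$ and $p\notin(\frac12-\gamma,\frac12)$, then*

$$\varepsilon^*\asymp\sigma+\rho,$$

*with constants depending only on $\gamma$. Without any restriction on $p$, and with $C_0$ and all constants universal,*

$$\lambda^{-3}(\sigma+\rho)\lesssim\varepsilon^*\lesssim\lambda^3(\sigma+\rho).$$

The proof occupies Sections 3.1 and 3.2. Both parts use the following description of the case $p<1/2$, $b>1$.

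In this case $\lambda>2$ and $4M/\lambda\le N/b\le M\lambda$. Hence $\lambda_*:=\log(c_*/\ell)$ is within $\log\lambda$ of $\lambda$, and

$$\lambda/2\le\lambda_*\le2\lambda,\qquad c/b\le c_*\le c.\tag{5}$$

For $q=q_\pm$, set $B_0=q\lambda_*/(1-q)$. Lemma 2.1 gives $b/4\le B_0\lesssim b$ and $B_0/2=\theta\lambda_*+O(1)$. So whenever $B\ge1$ and $|B-B_0|\le1$,

$$B\asymp b,\qquad N\rho\asymp\frac{c_*e^{-B/2}}{\sqrt B\log(eB)}.\tag{6}$$

### 3.1 Upper Bound

Let $q=q_-$. We split (3) at $s=q/2$. The part below this point has a well-behaved unbiased estimator, and the rest will be approximated. Define

$$g(m)=\int_0^{q/2}\Big[(1-\tfrac sq)^m-1+m\tfrac sq(1-\tfrac sq)^M\Big]\mu(ds),\qquad T(n)=\int_{q/2}^1\big[1-(1-s)^n\big]\mu(ds),$$

$$\kappa=\int_0^{q/2}s\big[1-(1-\tfrac sq)^M\big]\mu(ds)+\int_{q/2}^1s\,\mu(ds).$$

For $m\sim\mathrm{Bin}(n,q)$ we have $\mathbb E(1-s/q)^m=(1-s)^n$. Thus (3) reads $\phi(n)=\mathbb Eg(m)-T(n)+\kappa n$.

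The estimator draws $Z\sim\mathrm{Bin}(N,q)$ and returns $0$ if $Z>M$. Otherwise it takes the counts $m_i$ of the first $Z$ rows of $S$ and returns

$$\widehat{\mathcal H}=\log N-\kappa+\frac1N\sum_i\big(f(m_i)-g(m_i)\big),\tag{7}$$

where $f$ is chosen below.

**Lemma 3.2.** *Suppose $|f(m)|\le A\min\{1,m/J\}$ for all $m\ge0$, where $1\le J\le2\lambda$. Let $\beta(n)=T(n)-\mathbb Ef(\mathrm{Bin}(n,q))$ and $u=\min\{c,M/J,N-M\}$. With probability at least $1-\alpha$,*

$$|\widehat{\mathcal H}-\mathcal H_D|\lesssim\sigma+\frac{A\sqrt{u\ell}}N+\frac1N\sum_i|\beta(n_i)|.$$

*Proof.* By Lemma 2.1 we may analyze (7) on a true Bernoulli sample and discard the event $Z>M$, at a cost of $\alpha/5$. The bias of (7) is $-N^{-1}\sum_i\beta(n_i)$. It remains to bound the deviations of $\sum g(m_i)$ and $\sum f(m_i)$. All sums run over $n_i>0$.

*The sum of $g$.* Substituting $r=s/q$ gives

$$|g(m+1)-g(m)|\le\frac2q\int_0^1|(1-r)^m-(1-r)^M|\frac{dr}r=\frac2q\sum_{j=\min(m,M)+1}^{\max(m,M)}\frac1j.\tag{8}$$

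Let $\tilde g$ be the piecewise linear interpolation of $g(\min\{m,M\})$. It agrees with $g$ on all counts when $Z\le M$. By (8), $|g(m)-\tilde g(m)|\le(m-M)_+^2/(qM)$. Since $\mathbb Em_i\le M$, replacing $g$ by $\tilde g$ changes the expected sum by at most $\sum_i\mathrm{Var}(m_i)/(qM)\le1/q$.

Also by (8), $|\tilde g'(x)|\le(2/q)\log(eM/x)$ on $(0,M)$, and $\tilde g'=0$ beyond $M$. This bound is nonincreasing, so its average over any interval with endpoint $qn_i$ is at most its average over $[0,qn_i]$. Using $M\le2qN$ and $2e^2<15$, we find that $Y_i=\tilde g(m_i)-\tilde g(qn_i)$ satisfies

$$|Y_i|\le\frac2q\,l_i\,|m_i-qn_i|,\qquad l_i=\log\frac{15N}{n_i}.$$

Let $Y_i'$ be an independent copy of $Y_i$, and put $\tau=4|t|/q$. Jensen's inequality, the convexity of $\cosh$ and Bennett's bound for the binomial give

$$\mathbb Ee^{t(Y_i-\mathbb EY_i)}\le\mathbb E\cosh t(Y_i-Y_i')\le\mathbb E\cosh2tY_i\le\exp\big(n_iq(1-q)(e^{\tau l_i}-1-\tau l_i)\big).$$

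Let $R=\log(15c)$. For $\tau R\le1$, the power series gives $e^{\tau l_i}-1-\tau l_i\le(\tau R)^2(e^{l_i/R}-1)$. By concavity, $\sum_i(n_i/N)e^{l_i/R}\le(15c)^{1/R}=e$. Therefore

$$\log\mathbb Ee^{t\sum_i(Y_i-\mathbb EY_i)}\le3V(\tau R)^2.$$

Take $\tau R=\sqrt{\ell/V}$. Then $|\sum_i(Y_i-\mathbb EY_i)|\le5\ell/|t|=20R\sqrt{V\ell}/q$, except with probability $2e^{-2\ell}\le\alpha/5$. This quantity and $1/q$ are both $O(N\sigma)$.

*The sum of $f$.* We have $\mathrm{Var}f(m_i)\le\mathbb Ef(m_i)^2\le A^2\min\{1,qn_i/J\}$. We also have $\mathrm{Var}f(m_i)\le4A^2P\{m_i\ne n_i\}\le4A^2n_i(1-q)$. So the total variance is $O(A^2u)$. By Bernstein's inequality, the deviation is $O(A\sqrt{u\ell}+A\ell)$ except with probability $\alpha/5$.

This suffices if $u\ge\ell$. Otherwise $u=c$, because $M/J$ and $N-M$ are at least $\ell$. The deviation is then always at most $2Ac\le2A\sqrt{u\ell}$. ∎

*Proof of the upper bounds in Theorem 3.1.* Let $w(x)=\int_{q/2}^1s^{-1}e^{-x/s}\mu(ds)$. Then $w\le\bar w$ and $\int w\le2/q$. By (2), $T(n)=\int(1-L_n)w\,dx$. For a finite signed measure $\xi$ of bounded support in $[0,\infty)$, we take

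$$f(m)=\int\big(1-L_m(x/q)\big)\,\xi(dx).\tag{9}$$

By (2) again, $\beta(n)=\int(1-L_n)(w\,dx-d\xi)$. The *plain truncation* $d\xi=w\mathbf 1_{[0,B]}dx$ allows $J=1$ and gives

$$A=2\int_0^Be^{x/(2q)}w\,dx,\qquad|\beta(n)|\le\int_B^\infty\min\{2,nx\}e^{x/2}\bar w\,dx.\tag{10}$$

**Case 1: $p\ge1/2$.** Use the plain truncation with $B=2\lambda$. Lemma 2.1 gives $q\ge1/4$ and $1/(2q)\le p/q\le1+4/\lambda$. By (4),

$$A\lesssim\int_0^Be^xw\,dx\lesssim\lambda\lesssim\log c.$$

Since $u\le N-M$, we get $A\sqrt{u\ell}\lesssim N\sigma$. Since $c\le2M$, we also get $\sum_i|\beta(n_i)|\lesssim ce^{-\lambda}\le2\ell\lesssim N\sigma$.

**Case 2: $p<1/2$ and $b\le12$.** Use the plain truncation with $B=q\lambda/2$. By (4), $e^{x/2}\bar w\lesssim x^{-2}$, so

$$|\beta(n)|\lesssim\int_B^\infty\frac{n\,dx}{x(1+nx)}=n\log\Big(1+\frac1{nB}\Big).$$

Jensen's inequality and $NB\ge M\lambda/4$ give $N^{-1}\sum_i|\beta(n_i)|\lesssim\log(1+c/(M\lambda))$.

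Next, $A\le4e^{\lambda/4}/q$ and $u=\min\{c,M\}$. If $u<\ell$, then $A\sqrt{u\ell}/N\lesssim\ell/M\lesssim\sigma$. If $u\ge\ell$, then $u/\ell\asymp e^\lambda$, and

$$\frac{A\sqrt{u\ell}}N\lesssim\frac uMe^{-\lambda/4}\lesssim\frac u{M\lambda}\lesssim\log\Big(1+\frac c{M\lambda}\Big).$$

The last expression equals $\rho$ when $b\le1$. When $1<b\le12$, it is at most $c/N$, and $c/N\asymp\rho$ by (5).

**Case 3: $p\le1/2-\gamma$ and $b>12$.** Put $B=B_0-1\in[2,2\lambda]$ and $\omega=e^{-B}/\log(eB)$. We first claim that

$$\int_B^\infty(1+x-B)^2e^{(x-B)/2}w\,dx+\int_0^B(1+B-x)^2e^{(x-B)/(2q)}w\,dx\lesssim\omega.\tag{11}$$

The first integral is bounded directly by (4). For the second, use (4) and $1/(2q)\ge1+2\gamma$. The range $[B/2,B]$ contributes $O(\omega)$, and $[1,B/2]$ contributes $O(B^3e^{-(1+\gamma)B})$. The range $[0,1]$ contributes at most

$$(1+B)^2e^{-(B-2)/(2q)}\cdot\tfrac2qe^{-1/(2q)}\lesssim B^2e^{-(1+2\gamma)B}.$$

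This proves (11).

Now add point masses $a_0$ at $B$ and $a_1$ at $B+1$ to the plain truncation, chosen so that

$$\int e^{x/2}(w\,dx-d\xi)=0,\qquad\int e^{x/(2q)}\,d\xi=0.\tag{12}$$

These conditions prescribe $a_0+a_1e^{1/2}$ and $a_0+a_1e^{1/(2q)}$, and both prescribed values are $O(\omega)$ by (11). As $1/(2q)\ge1$, the solution exists and satisfies $|a_0|+|a_1|e^{1/(2q)}\lesssim\omega$.

By (12), we can subtract a constant from the Laguerre function in each integral below. Lemma 2.2 and (11) then give

$$\Big|\int L_n\,(w\,dx-d\xi)\Big|=\Big|\int\big(\psi_n(x)-\psi_n(B)\big)e^{x/2}(w\,dx-d\xi)\Big|\lesssim\frac{e^{B/2}\omega}{\sqrt B}\min\Big\{1,\frac{n+1}B\Big\},$$

$$\Big|\int L_m(\tfrac xq)\,d\xi\Big|=\Big|\int\big(\psi_m(\tfrac xq)-\psi_m(\tfrac Bq)\big)e^{x/(2q)}d\xi\Big|\lesssim\frac{e^{B/(2q)}\omega}{q^2\sqrt B}\min\Big\{1,\frac{m+1}B\Big\}.$$

Recall that $L_0=1$ and $\beta(0)=f(0)=0$. The first bound and (6) yield

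$$\sum_i|\beta(n_i)|\lesssim\min\{c,N/B\}\,e^{B/2}\omega/\sqrt B\asymp N\rho.$$

The second bound allows $J=B$ and $A\asymp q^{-2}e^{B/(2q)}\omega/\sqrt B$. Then $u\lesssim c_*$, and

$$\frac{A\sqrt{u\ell}}{N\rho}\lesssim q^{-2}e^{B(1-q)/(2q)-\lambda_*/2}=q^{-2}e^{-(1-q)/(2q)}\lesssim1.$$

**The uniform bound.** Take $\gamma=1/4$ above. Only the case $1/4<p<1/2$, $b>12$ remains. Use the plain truncation with $B=B_0$. By (10), $A\lesssim\lambda e^{B/(2q)-B}=\lambda e^{\lambda_*/2-B/2}$ and $|\beta|\lesssim e^{-B/2}$. Since $c\le\lambda c_*$, both $A\sqrt{u\ell}$ and $\sum_i|\beta(n_i)|$ are $O(\lambda^{3/2}c_*e^{-B/2})=O(\lambda^3N\rho)$. ∎

### 3.2 Lower Bound

Here we identify datasets and subsamples with their count vectors. In each proof, a small constant $\delta>0$ is fixed first, and $C_0$ is then taken large enough.

**Lemma 3.3.** *Let $(D,S)$ and $(D',S')$ be defined on one probability space, each consisting of a random dataset and a uniform subsample of size $M$ from it. If $P\{S=S',\ |\mathcal H_D-\mathcal H_{D'}|\ge t\}>2\alpha$, then $\varepsilon^*\ge t/2$.*

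*Proof.* When $S=S'$, present the values in the same uniformly random order and use the same internal randomness. On the stated event, one of the two runs has error at least $t/2$. Hence one run has such an error with probability above $\alpha$. ∎

**Lemma 3.4.** *For every $p$, if $V\ge C_0\ell$, then $\varepsilon^*\gtrsim\sigma$.*

*Proof.* Let $n_0=\lfloor N/8\rfloor$ and $d=\lfloor\delta\sqrt{V\ell}/p\rfloor$, so that $1\le d\le N/8$. Draw $Y_1,Y_2,\dots$ independently and uniformly from $[c-1]$. For $n_0\le n\le n_0+d$, let $D_n$ consist of $Y_1,\dots,Y_n$ and $N-n$ copies of the value $c$.

By exchangeability, we obtain a uniform subsample of $D_n$ by taking $Y_1,\dots,Y_X$ and $M-X$ copies of $c$. Here $X$ is independent of the $Y_j$ and has law $P_n(x)=\binom nx\binom{N-n}{M-x}/\binom NM$. With $y=x-np$,

$$\frac{P_{n+1}(x)}{P_n(x)}=\Big(1+\frac y{(1-p)(N-n)}\Big)\Big/\Big(1+\frac{p-y}{(1-p)(n+1)}\Big).$$

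The variance of $P_{n_0}$ is at most $V$, so $|x-n_0p|\le4\sqrt V$ has $P_{n_0}$-probability at least $15/16$. For such $x$, we have $|y|+1\le6\sqrt{V\ell}$ at all $d$ steps. As $(1-p)N=V/p$, each ratio is $\exp(O(p\sqrt{\ell/V}))$, and their product is $\exp(O(\delta\ell))$. For small $\delta$, we can therefore couple $P_{n_0}$ and $P_{n_0+d}$ to agree with probability at least $\frac{15}{16}\alpha^{0.1}$, independently of the $Y_j$.

Suppose that $Y_{n+1}$ already occurs $j$ times in $D_n$. By convexity of $\phi$,

$$N(\mathcal H_{D_{n+1}}-\mathcal H_{D_n})\ge\log\frac{3N}{4(j+1)}\ge\log3.$$

Since $\mathbb E(j+1)\le3N/(2c)$, we have $j+1\le6N/c$ with probability at least $3/4$. In that event the increment is at least $\max\{\log3,\log(c/8)\}\ge\frac13\log c$. By Markov's inequality, this happens in at least $d/2$ steps with probability at least $1/2$. The entropy gap is then at least $d\log c/(6N)\gtrsim\sigma$. Finally, $\frac{15}{32}\alpha^{0.1}>2\alpha$, so Lemma 3.3 applies. ∎

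It remains to treat $\rho$, so let $p<1/2$ and $q=q_+\le3/4$. We always have $\rho\le c/M$. If $c\le\sqrt{M\ell}$, then $\rho\lesssim\sigma$ and we are done. We may therefore assume

$$\lambda\ge\tfrac12\log(M/\ell)\ge\tfrac12\log C_0.\tag{13}$$

In particular, $\lambda$, $c/\ell$ and $M/\ell$ are large. For a sequence $\nu$ on the nonnegative integers, write $\nu^q(m)=\sum_n\nu(n)P\{\mathrm{Bin}(n,q)=m\}$.

**Lemma 3.5.** *Assume (13). Let $\Delta$ be a real sequence with $\sum\Delta(n)=\sum n\Delta(n)=0$, and let $G=\sum\Delta(n)\phi(n)$. Suppose that $0<W\le N/\ell$ and*

- *(i) $\sum|\Delta(n)|+qW/\lambda\lesssim c/\ell$;*
- *(ii) $\sum n(1+qn/\lambda)^2|\Delta(n)|\lesssim W$;*
- *(iii) $\sum(1+m/\lambda)^6\Delta^q(m)^2\lesssim qW/\lambda^2$.*

*Then*

$$\frac{\ell G}N\lesssim\varepsilon^*+\frac{\ell\lambda^2}N\sqrt{\frac Wq}.\tag{14}$$

*Proof.* We build two datasets, labeled $+$ and $-$, from $r=\lceil\ell\rceil$ independent blocks with disjoint value sets. Each block has $N'=\lfloor N/r\rfloor$ rows. It uses $k=\lfloor(c-1)/r\rfloor-1\asymp c/\ell$ ordinary values and one filler value. The $N-rN'$ leftover rows receive one further value and are sampled identically in both datasets.

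*One block.* Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and set

$$\nu_0(n)=W(q/\lambda)^2(1+qn/\lambda)^{-6},\qquad\nu_\pm=\delta(\nu_0+\Delta_\pm).$$

The sequences $\nu_\pm$ have the same mass and the same first moment. Since $\sum\nu_0\lesssim qW/\lambda$, (i) shows that their mass is at most $k$ for small $\delta$. By (ii) and direct summation for $\nu_0$,

$$\sum n(1+qn/\lambda)^2\nu_\pm(n)\lesssim\delta W.\tag{15}$$

Complete $\nu_\pm/k$ to a probability distribution $\pi_\pm$ by adding mass at $0$. Draw the ordinary counts $n_1,\dots,n_k$ independently from $\pi_\pm$, and put $U=\sum n_i$. If $U\le N'/2$, give the filler $N'-U$ rows. Otherwise let the filler occupy the whole block. Since $\mathbb EU\lesssim\delta N'$, the latter event has probability $O(\delta)$.

*The Bernoulli samples are close.* The weights $qP\{\mathrm{Bin}(n,q)=m\}$, $n\ge m$, form a negative binomial distribution with mean $(m+1)/q-1$. As $\nu_0$ is convex and decreasing, Jensen's inequality gives

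$$\nu_0^q(m)\gtrsim\frac{qW}{\lambda^2}(1+m/\lambda)^{-6}.$$

By (iii), the Kullback–Leibler divergence between the two laws of the sampled counts $(m_1,\dots,m_k)$, before any replacement of the block, is at most

$$k\chi^2(\pi_+^q\|\pi_-^q)\le\delta\sum_m\Delta^q(m)^2/\nu_0^q(m)\lesssim\delta.$$

The sampled filler count can be simulated from these counts. By unimodality, the total variation distance between $\mathrm{Bin}(j,q)$ and $\mathrm{Bin}(j+1,q)$ is $q$ times the largest atom of the former. It is thus $O(\sqrt{q/(j+1)})$. Summing, we get

$$\mathrm{TV}\big(\mathrm{Bin}(j,q),\mathrm{Bin}(j',q)\big)\lesssim|j-j'|\sqrt{q/j}\qquad(j\ge1,\ j'\ge0).$$

Apply this with $j=N'-U\ge N'/2$ and $j'=(N'-\lfloor\sum m_i/q\rfloor)_+$. Since $\mathbb E|U-\sum m_i/q|\le\sqrt{\mathbb EU/q}$, drawing the filler count from $\mathrm{Bin}(j',q)$ changes the joint law by $O(\sqrt\delta+N'^{-1/2})$. This simulation is the same for both signs. With Pinsker's inequality, it shows that the two block samples are within total variation $0.02$.

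*The entropies are far apart.* Put $\phi_q(n)=n\log(qn)$, and let $F$ be the sum of $\phi_q$ over all counts of the block. Block sizes are fixed, so $N\mathcal H_D$ equals a constant minus the sum of $F$ over the blocks. By (15) and $y\log^2y\lesssim(1+y)^2$,

$$\mathrm{Var}\sum_{i=1}^k\phi_q(n_i)\lesssim\lambda^2W/q,\qquad\mathrm{Var}\,U\lesssim\lambda W/q.$$

By (13) and $qN'\asymp M/\ell$, we have $|\phi_q'|\lesssim\lambda$ on $[N'/2,N']$. Chebyshev's inequality now shows that, with probability at least $0.97$, $F$ lies within $O(\lambda^2\sqrt{W/q})$ of

$$\sum_n\nu_\pm(n)\phi_q(n)+\phi_q(N'-\mathbb EU).$$

These two centers differ by $\delta G$. So we can couple the two blocks such that, with probability at least $0.9$, their samples agree and $F_+-F_-\ge\delta G-O(\lambda^2\sqrt{W/q})$.

*All blocks.* Use this coupling independently in each block. Convert each Bernoulli sample into a uniform subsample of size $M$ by randomly deleting or adding rows. If the two samples agree and have at least $M$ rows, use the same deletions. By Lemma 2.1, all blocks succeed and the subsamples agree with probability at least $0.9^{\ell+1}-\alpha/5>2\alpha$. Lemma 3.3 gives (14). ∎

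We obtain suitable sequences as Laguerre coefficients. For a smooth function $h$ on $[0,\infty)$ with bounded support, let $\hat h(n)=\int h\psi_n\,dx$. Norms are those of $L^2(0,\infty)$.

**Lemma 3.6.** *(a) If $R\gtrsim1$, $\|h\|\lesssim a$ and $\|\mathcal L^4h\|\lesssim aR^4$, then*

$$\sum(1+n/R)^8\hat h(n)^2\lesssim a^2,\qquad\sum(1+n/R)^3|\hat h(n)|\lesssim a\sqrt R.$$

*(b) If $h$ vanishes near $0$, then $\Delta=\hat h$ satisfies $\sum\Delta(n)=\sum n\Delta(n)=0$ and $G=\int he^{x/2}\bar w\,dx$. Moreover, $\Delta^q$ is the coefficient sequence of $h_q(y)=e^{-(1-q)y/2}h(qy)$.*

*Proof.* Integration by parts produces no boundary terms, because these carry a factor $x$. Parseval's identity therefore gives $\sum(n+\frac12)^{2j}\hat h(n)^2=\|\mathcal L^jh\|^2$ for every $j$. This proves the first bound in (a), and Cauchy–Schwarz gives the second. It also shows that $\hat h$ decays faster than any power.

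For (b), the generating function gives

$$\sum_n\Delta(n)(1-s)^n=s^{-1}\int h(x)e^{x/2-x/s}\,dx.\tag{16}$$

The right side is $o(s)$ as $s\to0$, so both moments vanish. Integrating (16) against $\mu$ and using (3) gives the formula for $G$. Finally, $\sum_m\Delta^q(m)(1-s)^m=\sum_n\Delta(n)(1-qs)^n$. After the substitution $x=qy$, this is the right side of (16) for $h_q$. ∎

*Proof of the lower bounds in Theorem 3.1.* We apply Lemma 3.5 to $\Delta=\hat h$.

**Case 1: $b\le1$.** By (13), we have $q\le1/2$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_t(x)=x\chi(x/t)$ and

$$B=8q\lambda,\qquad B'=2B+\frac cN\le25,\qquad W=\frac{\min\{N,c/B\}}\ell,\qquad h=W(\chi_{B'}-\chi_B).$$

Then $h\ge0$, $h$ vanishes on $[0,B]$, and $e^\lambda/\lambda\lesssim qW\lesssim e^\lambda$.

For $t\le25$, scaling gives $\|\mathcal L^j\chi_t\|\lesssim t^{3/2-j}$ for $j\le4$. Lemma 3.6(a) with $R=1/t$ gives $\sum(1+nt)^3|\hat\chi_t(n)|\lesssim t$. Since $WB'\le3c/\ell$ and $q/\lambda\le B$, conditions (i) and (ii) follow.

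The function $h_q$ vanishes on $[0,8\lambda]$. It and its first eight derivatives are $O(qW(1+y)e^{-y/4})$. Hence $\|h_q\|+\|\mathcal L^4h_q\|\lesssim qWe^{-\lambda}$. By Lemma 3.6, the sum in (iii) is $O((qW)^2e^{-2\lambda})=O(qW/\lambda^2)$.

By (4), $\bar w\gtrsim x^{-2}$ on the support of $h$, so

$$G\gtrsim W\int_0^\infty\frac{\chi(x/B')-\chi(x/B)}x\,dx=W\log\frac{B'}B.$$

With $z=c/(NB)\asymp c/(M\lambda)$, this gives $\ell G/N\gtrsim\min\{1,z\}\log(2+z)\gtrsim\rho$. The ratio of the last term of (14) to its left side is $O(\lambda^2/\sqrt{qW})=O(\lambda^{5/2}e^{-\lambda/2})$. That term is absorbed for large $C_0$, so $\varepsilon^*\gtrsim\rho$.

**Case 2: $b>1$.** Fix a nonzero smooth function $\zeta\ge0$ supported in $[0,1]$. Put

$$B=B_0+1,\qquad a=\frac{c_*}{\ell\sqrt B},\qquad W=\frac{bc_*}\ell\le\frac N\ell,\qquad h(x)=a\,\zeta(x-B).$$

Then $\|\mathcal L^jh\|\lesssim aB^j$ for $j\le4$, so $\sum(1+n/B)^3|\Delta(n)|\lesssim c_*/\ell$. Since $B\asymp b\le\lambda$, conditions (i) and (ii) follow.

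The function $h_q$ is supported in $[B/q,(B+1)/q]$, where $y\asymp\lambda$. Thus $\|\mathcal L^jh_q\|^2\lesssim\lambda^{2j}a^2e^{-(1-q)B/q}$ for $j\le4$. By Lemma 3.6, the sum in (iii) is at most a constant times

$$a^2e^{-(1-q)B/q}=\frac{c_*}{\ell B}e^{-(1-q)/q}\asymp\frac{qW}{\lambda^2}\,q^{-3}e^{-(1-q)/q}\lesssim\frac{qW}{\lambda^2}.$$

By (4) and (6), $\ell G/N\asymp\rho$. Hence (14) becomes

$$\rho\lesssim\varepsilon^*+\lambda^{5/2}\sqrt{c_*\ell}/N.$$

If $p\le1/2-\gamma$, then $1/2-\theta\ge\gamma$. By (5), the last term is $O(\lambda^4e^{-\gamma\lambda/2})\rho$, and it is absorbed for large $C_0$. For arbitrary $p<1/2$, the last term is $O(\lambda^{5/2}\sigma)$, so Lemma 3.4 gives $\rho\lesssim\lambda^3\varepsilon^*$. Together with Lemma 3.4, these bounds complete the proof. ∎

**Discussion.** Theorem 3.1 answers the tightness question of [13]: neither term of (1) is optimal in general. The factor $\log M$ should be $\log c$. The second term should be $\rho$, which disappears once half of the rows are sampled. The lower bound also holds for algorithms that choose $M$ rows adaptively, because the hard datasets can be stored in random order. The hypothesis $V\ge C_0\ell$ excludes only subsamples that contain, or omit, $O(\ell)$ rows.

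### 3.3 Sample Complexity

Let $M^*(\varepsilon,\alpha)$ be the least $M$ for which half-width $\varepsilon$ is achievable.

**Corollary 3.7.** *There are universal constants $\varepsilon_0\in(0,e^{-2})$ and $C_1$ such that, for $2\le c\le N$, $\alpha\le1/10$, $0<\varepsilon\le\varepsilon_0$ and $N\ge C_1\ell$,*

$$M^*(\varepsilon,\alpha)\asymp\mathcal M(\varepsilon,\ell):=\min\Big\{N,\ \frac{\ell\log^2c}{\varepsilon^2}+\frac N{\log(e+c/\ell)}\log\Big(1+\frac c{\varepsilon N}\Big)\Big\},$$

*with universal constants.*

*Proof.* Use Theorem 3.1 with $\gamma=1/4$, and write $\Lambda=\log(e+c/\ell)\ge\lambda$. For $p\le1/4$, the definition of $\rho$ and (5) give

$$\min\Big\{1,\frac{c/N}{e^{5b}-1}\Big\}\lesssim\rho\lesssim\frac{c/N}{e^{b/4}-1}.\tag{17}$$

For the upper bound, let $M=\lceil C\mathcal M(\varepsilon,\ell)\rceil$ with $C$ large. If $M>N/4$, read the whole dataset. Otherwise $V\ge C_0\ell$ and $M\ge c/\Lambda$, so $\lambda\ge\Lambda-\log\Lambda\ge\Lambda/2$. Hence $b\ge(C/2)\log(1+c/(\varepsilon N))$. By (17), $\rho\lesssim\varepsilon/C$. Also $\sigma\le\varepsilon/\sqrt C$, so $\varepsilon^*<\varepsilon$.

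For the lower bound, we may assume $M^*\le N/4$. For large $C_1$, the theorem applies to $M=\max\{M^*,\lceil2C_0\ell\rceil\}$ and gives $\sigma+\rho\lesssim\varepsilon$. The bound on $\sigma$ gives $M\gtrsim\ell\log^2c/\varepsilon^2$, which forces $M=M^*$ when $\varepsilon_0$ is small. The bound on $\rho$ and (17) give $M\Lambda/N\ge b\gtrsim\log(1+c/(\varepsilon N))$. ∎

The upper bound is trivially true for $N<C_1\ell$ as well.

**Discussion.** Take $c=N$, fixed $\alpha$ and $\varepsilon=1/\log^2N$. The guarantee for independent samples [8, 14] is then no better than a full scan. The true requirement is $\Theta(N\log\log N/\log N)$ rows.

### 3.4 Entropy-based Aggregations

Consider tables with at most $c$ distinct tuples. Mutual information, conditional entropy, variation of information and conditional mutual information are fixed linear combinations of at most four entropies. The estimator (7) needs only the bound $c$, and not the list of possible values, because $f(0)=g(0)=0$.

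Replacing $\alpha$ by $\alpha/4$ changes $\sigma+\rho$ by a constant factor. After doubling $C_0$, a union bound therefore extends the upper bounds of Theorem 3.1 to all four aggregations. The lower bounds extend too, since each aggregation reduces to $\mathcal H_D(X)$ when its arguments are suitably chosen among $X$ and a constant.

## 4 APPLICATION

We revisit the two queries of [13] for $Q$ mutual information scores $\mathcal I_a$, each involving at most $c$ distinct pairs. Both algorithms use successive elimination [4] on prefixes of one random shuffle.

In round $j=0,1,\dots$, set $\varepsilon_j=2^{-j}\varepsilon_0$ and $\alpha_j=\alpha/(6Q(j+1)^2)$. For each undecided score, extend its prefix to $M^*(\varepsilon_j,\alpha_j)$ rows and estimate its three entropies. This gives an interval of half-width $3\varepsilon_j$.

### 4.1 Ranking

The query asks for the top $K$ scores. Let $\mathcal U$ be the undecided set at the start of a round, and let $K'$ be the number of places still open. Accept a score if its interval lies strictly above at least $|\mathcal U|-K'$ intervals of $\mathcal U$. Reject it if its interval lies strictly below at least $K'$ of them. The *gap* of a score is its distance to the nearest score on the other side of the top-$K$ boundary.

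### 4.2 Filtering

The query asks which scores reach a threshold $\eta$. Decide a score as soon as its interval excludes $\eta$. Its gap is $|\mathcal I_a-\eta|$.

### 4.3 Analysis

Assume that all gaps are positive. Let $d_a$ be the smaller of $\varepsilon_0$ and the gap of score $a$, and let $\ell_a=\log(Q/\alpha)+\log\log(1/d_a)$.

**Theorem 4.1.** *With probability at least $1-\alpha$, each algorithm returns the exact answer and reads $O(\sum_a\mathcal M(d_a,\ell_a))$ pairs.*

*Proof.* Since $\sum_j3Q\alpha_j\le\alpha$, all intervals of all possible rounds are valid with probability at least $1-\alpha$. On this event every decision is correct, by induction on the rounds. Score $a$ is decided once $12\varepsilon_j<d_a$. Its last round thus has $\varepsilon_j\ge d_a/24$ and $\log(1/\alpha_j)\lesssim\ell_a$. The prefixes are nested, so Corollary 3.7 for that round bounds the number of pairs read for this score. ∎

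**Discussion.** For fixed $c$, $Q$ and $\alpha$, the cost per score is $O(d_a^{-2}\log\log(1/d_a))$. The corresponding bound in [13] is $O(d_a^{-2}\log^2d_a)$.

## 5 RELATED WORK

Wang and Ding [13] posed the present problem and analyzed the entropy of the subsample itself. Chen and Wang [2] speed up ranking and filtering by allowing approximate answers and designing stopping rules for them.

For independent samples, Valiant and Valiant [12] identified the sample size $c/\log c$. Jiao et al. [8] and Wu and Yang [14] found the minimax rate, and Hao and Orlitsky [6] study high-probability guarantees. Two devices in our lower bound come from this literature: moving mass between one heavy value and many light values, and comparing two product priors padded by an extra value. We adapt them to integer counts and exact data and subsample sizes.

The closest results for finite populations concern other quantities. Wu and Yang [15] obtain polynomially small errors for the number of distinct values. For that problem, Polyanskiy and Wu [10] discovered the exponent $\theta$ and the transition at $p=1/2$, with bounds that match up to logarithmic factors. They also relate additive estimators to lower bounds by duality. Jana, Polyanskiy and Wu [7] estimate the population profile and use Laguerre coefficients to build hard instances. Our construction follows these ideas. Entropy additionally requires control of the unbounded function $n\log n$, and we determine its rate including the logarithmic factors.

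The unbiased estimator of $(1-s)^n$ is a form of the Good–Toulmin extrapolation [5]. Truncating it in (9) is akin to the smoothing of Orlitsky, Suresh and Wu [9], whose analysis also involves Laguerre polynomials. Eriksson [3] gives recent results on that prediction problem. Formula (3) is a finite-population counterpart of the link between entropy and species accumulation curves used by Chao, Wang and Jost [1].

## 6 CONCLUSION

We determined the optimal confidence width and the sample complexity for approximating empirical entropy by subsampling. On large supports, a finite dataset permits much better accuracy than independent sampling does.

Two limitations remain. When the sampling rate tends to $1/2$ from below, our bounds on the width match only up to logarithmic factors, although the sample complexity is unaffected. Also, our improvements concern orders of magnitude. We have not optimized constants or run experiments, and the interval of [13] may be numerically shorter at moderate sizes.
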